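\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\uT}{\underline{T}}
\newcommand{\oT}{\overline{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title[Global nodal profile control for beam networks]{Global nodal profile control for networks of geometrically exact beams}
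\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study networks of geometrically exact beams whose state at certain nodes has to follow given profiles. Leugering, Rodriguez and Wang solved this problem for small data on an A-shaped network. Under their assumptions on the beams, we solve it for compatible $C^1$ data and profiles of any size. Our controllability time never exceeds theirs and can be strictly smaller, and the $L^2$ norm of the controls is bounded linearly by that of the data. The result holds on any network in which the charged nodes are joined to the controls by disjoint paths that are \emph{dominant}. This is an inequality between travel times, which is automatic when the paths are unique. Conversely, if there are no disjoint paths, then on long time intervals only a meagre set of profiles can be produced from rest. The existence of disjoint paths is thus necessary and sufficient for global controllability when every cycle contains a charged node, and on every graph when each beam has a single propagation speed and the travel times are generic. Given dominant paths, one may also prescribe the position and orientation of the charged joints.
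\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\noindent\textbf{Nodal profile controllability.}
In a nodal profile control problem, the state of a network is prescribed at some \emph{charged nodes} from a time $T^*$ on. One looks for inputs at other, \emph{controlled}, nodes which produce these profiles. The problem was introduced for gas pipelines by Gugat, Herty and Schleper \cite{GHS}. Li and coauthors developed a constructive method for quasilinear systems on trees \cite{GuLi,LWG}. In it, the equation is solved \emph{sidewise}, with $x$ as the evolution variable, along disjoint paths leading from the charged nodes to the controls. Networks with cycles were treated for the Saint-Venant system in \cite{ZLL,LiZhuang}. These results rely on semi-global solutions and therefore concern small data. For a linear string, see also \cite{SZ}.

\medskip
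\noindent\textbf{Geometrically exact beams.}
The geometrically exact beam model (GEB) describes shearable beams undergoing large motions. In terms of velocities and internal forces, it becomes a semilinear hyperbolic system of twelve equations with a quadratic source, the intrinsic model (IGEB) \cite{Hodges}.

The work closest to ours is that of Leugering, Rodriguez and Wang \cite{LRW}; see also \cite{Rod}. They prove nodal profile controllability of an A-shaped IGEB network for data and profiles which are small in $C^1$ \cite[Theorem 2.5]{LRW}. They also give an algorithm which handles several other networks. They leave open the case of large data, quantitative bounds, and necessary and sufficient conditions on the network. The first question matters here because the model is designed for large motions.

Recently, Thys, Boyer, Chitour, Kokkonen, Marx and Moreau \cite{Thys} proved global well-posedness for one unforced beam with free ends and constant diagonal mass and stiffness matrices. They use the null condition of Tartar \cite{Tartar}, whose relevance to this model was noted in \cite{RL}. They do not consider control problems. We know of no earlier large-data result on nodal profiles for these beams.

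\subsection{Our contributions}
We keep the assumptions of \cite{LRW} on the beams (Assumption \ref{as}) and work with $C^1$ solutions.
\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=*]
\item Theorem \ref{th:main} gives nodal profile controllability with no smallness assumption on every network that has a dominant system of control paths. The time is explicit and the cost is linear in $L^2$. For the A-shaped network no condition remains, and the time of \cite{LRW} is recovered or improved (Corollary \ref{co:A}).
\item Theorem \ref{th:nec} shows that control paths are necessary for the nonlinear system, however large the controls may be. This yields a necessary and sufficient condition for two classes of networks (Corollary \ref{co:iff}).
\item For the GEB model, with dominant paths, the position and orientation of the charged joints can be prescribed together with the internal forces (Corollary \ref{co:GEB}). In \cite{LRW}, only intrinsic variables are prescribed.
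\end{enumerate}
We do not settle the case where control paths exist but no system of them is dominant. Section \ref{sec:concl} shows that controllability may then fail.

The proof of Theorem \ref{th:main} has two ingredients. First, the sidewise problem is globally solvable. This follows from the null condition and from the balance of pseudo-momentum, in which the cubic terms cancel. Second, the beams outside the paths may feed signals back into the paths, so that a single pass through the network need not suffice. We repeat the construction, and show that under dominance each pass makes the solution exact on a longer time interval.

Several tools come from elsewhere. Conservation laws for rods are discussed in \cite{MD}, and we use an interaction functional in the manner of Bony \cite{Bony}. For finite-dimensional linear systems, disjoint paths determine generic ranks \cite{vdW}, and unique or shortest systems of paths appear in \cite{vWTC,Ferrero}. The auxiliary graph of Section \ref{sec:model} is the residual graph of network flow theory \cite{AMO}. Metric entropy was used to disprove controllability by Shirikyan \cite{Shirikyan}. Our version combines the entropy of band-limited functions \cite{KT} with a commutator estimate like that of \cite{CET}.

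\subsection{Notation}
For $a\in\R^3$, the matrix $\widehat a$ is defined by $\widehat a\,b=a\times b$, and $e_1=(1,0,0)$. For $a=(a_1,a_2)\in\R^3\times\R^3$ we set
\[
\sL(a)=\begin{bmatrix}\widehat a_2&0\\ \widehat a_1&\widehat a_2\end{bmatrix}.
\]
For $a,b\in\R^6$ one has $\sL(a)^\intercal b=-(a_2\times b_1+a_1\times b_2,\ a_2\times b_2)$, so that
\begin{equation}\label{eq:skew}
\sL(a)^\intercal b=-\sL(b)^\intercal a,\qquad \sL(a)^\intercal a=0 .
\end{equation}
The letter $C$ denotes constants which may change from line to line.

\subsection{Outline}
Section \ref{sec:model} contains the model and the statements. Section \ref{sec:exist} treats the forward and sidewise problems for large data. Theorems \ref{th:main} and \ref{th:nec} are proved in Sections \ref{sec:control} and \ref{sec:nec}, and the corollaries in Section \ref{sec:cor}. Section \ref{sec:concl} discusses the limits of the results.

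\section{The model and main results}\label{sec:model}

\subsection{Dynamics of a beam}
Beam $i$ has length $\ell_i$, mass matrix $\mathbf M_i(x)$ and flexibility matrix $\mathbf C_i(x)$. Before deformation, its cross sections have the orientation $R_i(x)\in\mathrm{SO}(3)$. We set $\overline R_i=\operatorname{diag}(R_i,R_i)$ and $\zeta_i=(e_1,\Upsilon_i)$, where $\widehat\Upsilon_i=R_i^\intercal R_i'$.

The state is $y_i=(v_i,z_i)\in\R^6\times\R^6$, where $v_i$ contains the linear and angular velocities and $z_i$ the internal forces and moments. With the momenta $h_i=\mathbf M_iv_i$ and the strains $s_i=\mathbf C_iz_i$, the IGEB model reads
\begin{equation}\label{eq:IGEB}
\begin{aligned}
\partial_t h_i&=\partial_x z_i+\sL(\zeta_i+s_i)z_i-\sL(v_i)h_i,\\
\partial_t s_i&=\partial_x v_i-\sL(\zeta_i+s_i)^\intercal v_i .
\end{aligned}
\end{equation}
By \eqref{eq:skew}, this is the system $\partial_ty_i+A_i\partial_xy_i+\overline B_iy_i=\overline g_i(x,y_i)$ of \cite{LRW}, where $\overline g_i$ is quadratic and $A_i(v,z)=-(\mathbf M_i^{-1}z,\mathbf C_i^{-1}v)$. The following assumption, taken from \cite{LRW}, is in force throughout.

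\begin{assumption}\label{as}
The functions $R_i,\mathbf M_i,\mathbf C_i$ are of class $C^2$, and $\mathbf M_i,\mathbf C_i$ are symmetric positive definite. Moreover, $(\mathbf C_i^{1/2}\mathbf M_i\mathbf C_i^{1/2})^{-1}=U_i^\intercal D_i^2U_i$ with $U_i$ orthogonal, $D_i$ diagonal and positive, and both of class $C^2$.
\end{assumption}

The eigenvalues $\lambda_i^1,\dots,\lambda_i^{12}$ of $A_i$ are the diagonal entries of $\mathbf D_i=\operatorname{diag}(-D_i,D_i)$. They may cross. The slowest and fastest travel times along the beam are
\[
T_i=\int_0^{\ell_i}\frac{dx}{\min_k|\lambda_i^k(x)|},\qquad
\uT_i=\int_0^{\ell_i}\frac{dx}{\max_k|\lambda_i^k(x)|}.
\]

\subsection{Dynamics of the network}
The network is a finite connected graph $G$ with edges $\cI$ and nodes $\cN$, each edge having two distinct end nodes. We denote by $\cI^n$ the set of edges at the node $n$, and $k_n=\#\cI^n$. The end of $[0,\ell_i]$ located at $n$ is $\bx_i^n$, and $\tau_i^n$ equals $-1$ if $\bx_i^n=0$ and $+1$ otherwise. Let $\cN^D$ be a set of simple nodes, that is, nodes with $k_n=1$. The nodal conditions are
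\begin{equation}\label{eq:nodal}
\begin{aligned}
&(\overline R_iv_i)(\bx_i^n,t)\text{ has the same value }u_n(t)\text{ for all }i\in\cI^n,&&n\in\cN,\\
&\textstyle\sum_{i\in\cI^n}\tau_i^n(\overline R_iz_i)(\bx_i^n,t)=q_n(t),&&n\notin\cN^D,\\
&u_n(t)=q_n(t),&&n\in\cN^D .
\end{aligned}
\end{equation}
These are the continuity, Kirchhoff and Dirichlet conditions of \cite{LRW}, up to a constant rotation of $q_n$ at simple nodes. The initial condition is
\begin{equation}\label{eq:ini}
y_i(\cdot,0)=y_i^0\in C^1([0,\ell_i];\R^{12}),\qquad i\in\cI .
\end{equation}
Let $y^1$ be the value of $\partial_ty(\cdot,0)$ computed from \eqref{eq:IGEB}. The data $y^0$ and $q_n\in C^1$ are \emph{compatible} if $(y^0,q(0))$ and $(y^1,q'(0))$ both satisfy \eqref{eq:nodal}.

\subsection{Main results}
Fix a nonempty set $\cP$ of charged nodes and a set $\cC$ of controlled nodes, with $\cP\cap\cC=\emptyset$. Both may contain simple and multiple nodes. The controls are the $q_n$ with $n\in\cC$. We put
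\[
K=\sum_{n\in\cP}k_n,\qquad \tr y(t)=\big(y_i(\bx_i^n,t)\big)_{n\in\cP,\,i\in\cI^n}\in\R^{12K}.
\]
A \emph{profile} is a $C^1$ function with values in $\R^{12K}$ which satisfies \eqref{eq:nodal} at the charged nodes. The vectors satisfying these conditions with $q=0$ form a subspace $Y\subset\R^{12K}$.

\begin{definition}
The network is \emph{globally controllable from the time $T^*$} if the following holds for every $T>T^*$. Let $y^0$ and $q_n\in C^1([0,T];\R^6)$, $n\notin\cC$, satisfy the compatibility conditions that do not involve the controls, and let $\overline y$ be a profile on $[T^*,T]$. Then there are controls $q_n\in C^1([0,T];\R^6)$, $n\in\cC$, for which \eqref{eq:IGEB}--\eqref{eq:ini} has a unique $C^1$ solution on $[0,T]$, and $\tr y=\overline y$ on $[T^*,T]$.
\end{definition}

\subsubsection{Study of the IGEB model}
Let $G^*$ be the graph obtained by splitting each charged node $n$ into $k_n$ simple nodes, which we call \emph{tips}.

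\begin{definition}
A \emph{system of control paths} consists of $K$ pairwise node-disjoint paths in $G^*$, each leading from a tip to a controlled node, called its \emph{end}. We identify the system with its set of edges $\cS$. It is \emph{dominant} if
\begin{equation}\label{eq:dom}
\sum_{i\in\cS\setminus\cS'}T_i<\sum_{i\in\cS'\setminus\cS}\uT_i
\end{equation}
for every system $\cS'\neq\cS$ with the same set of ends.
\end{definition}

In particular, $\cS$ is dominant for all beam parameters if no other system has the same ends. This is the case for the two legs of an A with any number of parallel crossbars, charged at the apex and controlled at the feet. On any graph, $\cS$ is also dominant if $\uT_i>\sum_{j\in\cS}T_j$ for all $i\notin\cS$.

To define the controllability time, let $\cV$ be the set of uncharged nodes lying on the paths. We introduce a weighted directed graph $H$. Each $n\in\cV$ gives two vertices $n^v$ and $n^f$, which stand for its velocity and its balance of forces. Every other node of $G$ gives one vertex $n=n^v=n^f$. The arcs are:
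\begin{enumerate}[label=(A\arabic*)]
\item $n^f\to m^v$, of weight $T_i$, if $i\in\cS$ leads from $n$ to $m$ in the direction of the control;
\item $n^v\to n^f$, of weight $0$, if $n\in\cV$;
\item $n^v\to m^f$ and $m^v\to n^f$, each of weight $-\uT_i$, if $i\notin\cS$ joins $n$ and $m$.
\end{enumerate}
Let $\oT(\cS)$ be the largest weight of a directed path in $H$ starting at a charged node.

\begin{theorem}\label{th:main}
Let $\cS$ be a dominant system of control paths. Then the network is globally controllable from any time $T^*>\oT(\cS)$. The controls can be chosen so that
\begin{equation}\label{eq:cost}
\sum_{n\in\cC}\|q_n\|_{L^2(0,T)}\le C\Big(\|y^0\|_{L^2}+\sum_{n\notin\cC}\|q_n\|_{L^2(0,T)}+\|\overline y\|_{L^2(T^*,T)}\Big),
\end{equation}
where $C$ depends only on the network, $T^*$ and $T$. Except for \eqref{eq:cost}, the conclusion also holds for profiles given on $[T^*,\infty)$.
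\end{theorem}

The A-shaped network of \cite{LRW} has five nodes. Its edges $1,\dots,5$ join the pairs $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{2,4\}$, $\{3,5\}$, respectively, and $\cP=\{1\}$, $\cC=\{4,5\}$.

\begin{corollary}\label{co:A}
The A-shaped network is globally controllable, with the estimate \eqref{eq:cost}, from any time
\[
T^*>\oT_A:=\max\{T_1+T_4,\ T_2+T_5,\ T_1+T_5-\uT_3,\ T_2+T_4-\uT_3\}.
\]
The time $\oT_A$ is at most the time $\max\{T_1,T_2\}+\max\{T_4,T_5\}$ of \cite[Theorem 2.5]{LRW}. It is strictly smaller if and only if $(T_1-T_2)(T_4-T_5)<0$.
\end{corollary}

We turn to the converse.

\begin{theorem}\label{th:nec}
Suppose that there is no system of control paths, and let $T>KT^*\ge0$. Take $y^0=0$ and $q_n=0$ for $n\notin\cC$. Then the profiles $\tr y|_{[T^*,T]}$ produced by all compatible $C^1$ controls form a meagre subset of $C^1([T^*,T];Y)$.
\end{theorem}

\begin{corollary}\label{co:iff}
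Assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item every cycle of $G$ contains a charged node (for instance, $G$ is a tree);
\item $\uT_i=T_i$ for all $i$, and different subsets of $\cI$ have different sums of the $T_i$.
\end{enumerate}
Then the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item there is a system of control paths;
\item the network is globally controllable from some time;
\item there is $T^*$ such that, for each $T>T^*$, all profiles in some neighborhood of $0$ in $C^1([T^*,T];Y)$ can be produced with $y^0=0$ and $q_n=0$ for $n\notin\cC$.
\end{enumerate}
\end{corollary}

\subsubsection{Study of the GEB model}
The unknowns of the GEB model are the centerlines $\mathbf p_i\in\R^3$ and the orientations $\mathbf R_i\in\mathrm{SO}(3)$ of the cross sections. Consider an initial configuration of class $C^2$ in which $(\mathbf p_i,\mathbf R_iR_i^\intercal)$ has a common value at each node, and initial velocities of class $C^1$. Let $y^0$ be the intrinsic variables of this state.

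By \cite[Theorem 2.7]{LRW}, the $C^1$ solution of \eqref{eq:IGEB}--\eqref{eq:ini} then consists of the intrinsic variables of a unique $C^2$ solution of the GEB network. Here the $q_n$ are read as loads, or velocities, in frames attached to the nodes. The common value $(\mathbf p_n,\mathbf O_n)$ of $(\mathbf p_i,\mathbf R_iR_i^\intercal)$ at the node $n$ satisfies
\begin{equation}\label{eq:pose}
\mathbf p_n'=\mathbf O_nu_{n,1},\qquad \mathbf O_n'=\mathbf O_n\widehat u_{n,2},\qquad\text{where } u_n=(u_{n,1},u_{n,2}).
\end{equation}

\begin{corollary}\label{co:GEB}
Let $\cS$ be dominant, $\cP\cap\cN^D=\emptyset$ and $T>T^*>\oT(\cS)$. Take an initial state as above and data $q_n\in C^1$, $n\notin\cC$, satisfying the compatibility conditions that do not involve the controls. For $n\in\cP$, let $(\overline{\mathbf p}_n,\overline{\mathbf O}_n)\in C^2([T^*,T];\R^3\times\mathrm{SO}(3))$, and let $\overline z_i^{\,n}\in C^1([T^*,T];\R^6)$, $i\in\cI^n$, satisfy the Kirchhoff condition. Then there are $C^1$ controls such that, on $[T^*,T]$,
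\[
(\mathbf p_n,\mathbf O_n)=(\overline{\mathbf p}_n,\overline{\mathbf O}_n),\qquad z_i(\bx_i^n,\cdot)=\overline z_i^{\,n},\qquad n\in\cP,\ i\in\cI^n .
\]
\end{corollary}

\section{Forward and sidewise problems with large data}\label{sec:exist}

This section collects the tools needed later. The graph need not be connected here. We omit the index $i$ when only one beam is involved.

\subsection{Structure of the system}
By \cite[Section 3]{LRW}, one has $A=L^{-1}\mathbf DL$ with $L$ of class $C^2$, and the Riemann invariants $r=Ly$ solve a diagonal semilinear system
\[
\partial_tr+\mathbf D\partial_xr=f(x,r)
\]
with $C^1$ coefficients. Let $r_n^{\rm in}\in\R^{6k_n}$ collect the components whose characteristics arrive at the node $n$, and $r_n^{\rm out}$ the other components at $n$. By the same reference, the conditions \eqref{eq:nodal} at $n$ are equivalent to
\begin{equation}\label{eq:outin}
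r_n^{\rm out}=\mathcal B_nr_n^{\rm in}+\mathcal Q_nq_n
\end{equation}
with constant matrices $\mathcal B_n,\mathcal Q_n$. In particular, $\dim Y=6K$.

We use the classical local theory of such systems \cite{LiYu,Bressan}, both for the mixed problem with \eqref{eq:outin} and for the Cauchy problem with compactly supported data. Compatible $C^1$ data of any size have a unique maximal $C^1$ solution, which continues as long as it stays bounded. The last property holds because the first derivatives solve a linear system whose coefficients are bounded together with the solution.

Let $e=\frac12(v\cdot h+z\cdot s)$, which is comparable to $|y|^2$. From \eqref{eq:IGEB} and \eqref{eq:skew},
\begin{equation}\label{eq:energy}
\partial_te=\partial_x(v\cdot z).
\end{equation}
The cubic terms in $\partial_t(h\cdot s)$ are $s\cdot\sL(s)z-h\cdot(\sL(v)^\intercal s+\sL(s)^\intercal v)$, which vanishes by \eqref{eq:skew}. Hence
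\begin{equation}\label{eq:mom}
\partial_xe-\partial_t(h\cdot s)=\tfrac12(v\cdot\mathbf M'v+z\cdot\mathbf C'z)-s\cdot\sL(\zeta)z+h\cdot\sL(\zeta)^\intercal v=O(e).
\end{equation}

Next, $\overline g(y)=\mathsf b(y,y)$ for the bilinear map
\[
\mathsf b(y,\tilde y)=\Big(\mathbf M^{-1}\big(\sL(s)\tilde z-\sL(v)\tilde h\big),\ \tfrac12\mathbf C^{-1}\big(\sL(v)^\intercal\tilde s-\sL(s)^\intercal\tilde v\big)\Big).
\]
If $Ay=\lambda y$, then $z=-\lambda h$ and $v=-\lambda s$. If also $A\tilde y=\tilde\lambda\tilde y$, it follows that
\[
\mathsf b(y,\tilde y)=(\lambda-\tilde\lambda)\big(\mathbf M^{-1}\sL(s)\tilde h,\ -\tfrac12\mathbf C^{-1}\sL(s)^\intercal\tilde s\big).
\]
Expanding $y$ in the columns of $L^{-1}$, we obtain the null condition in the form
\begin{equation}\label{eq:null}
|f(x,r)|\le C\Big(|r|+\sum_{j,l}|\lambda^j(x)-\lambda^l(x)|\,|r^jr^l|\Big).
\end{equation}

\subsection{Estimates along characteristics}
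The first lemma will be applied with $(\xi,\sigma)=(x,t)$ and with $(\xi,\sigma)=(t,x)$.

\begin{lemma}\label{le:null}
Let $\Omega=[0,\ell]\times[0,S]$, and let $\mu^k,r^k\in C^1(\Omega)$ for $1\le k\le12$. Set $f^k=\partial_\sigma r^k+\mu^k\partial_\xi r^k$ and $N=\sum_{j,l}|\mu^j-\mu^l||r^jr^l|$. Assume that $|f|\le\kappa(|r|+N)$ and
\[
\sup_\sigma\int_0^\ell|r|^2d\xi+\int_0^S\big(|r(0,\sigma)|^2+|r(\ell,\sigma)|^2\big)d\sigma\le E .
\]
Then every arc $\gamma\subset\Omega$ of a characteristic, on which $\sigma$ ranges over an interval of length $\delta$, satisfies
\[
\int_\gamma|f|\,d\sigma\le C\delta^{1/2}\sup_\gamma|r|.
\]
The constant depends only on upper bounds for $\kappa$, $E$, $S$ and the $C^1$ norms of the $\mu^k$.
\end{lemma}

\begin{proof}
Fix $j,l$, and put $w=\mu^j-\mu^l$, $b=w(r^j)^2$ and $a=(r^l)^2$. Both $\partial_\sigma b+\partial_\xi(\mu^jb)$ and $\partial_\sigma a+\partial_\xi(\mu^la)$ are bounded by $C\rho$, where $\rho=|r|^2+|r|N$. By the Cauchy--Schwarz inequality, $\iint_\Omega\rho\le C(1+\|N\|_{L^2(\Omega)})$.

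The functional $I(\sigma)=\iint_{\xi<\xi'}b(\xi,\sigma)a(\xi',\sigma)\,d\xi\,d\xi'$ is bounded by $C$, and
\[
I'=-\int_0^\ell w^2(r^jr^l)^2d\xi+(\mu^jb)|_{\xi=0}\int_0^\ell a\,d\xi-(\mu^la)|_{\xi=\ell}\int_0^\ell b\,d\xi+O\Big(\int_0^\ell\rho\,d\xi\Big).
\]
Integrating in $\sigma$ and summing over $j,l$ gives $\|N\|_{L^2}^2\le C(1+\|N\|_{L^2})$. Hence $\iint_\Omega\rho\le C$.

Now let $\xi=\gamma(\sigma)$ be a characteristic of the family $l$. Then
\[
\frac{d}{d\sigma}\int_0^{\gamma(\sigma)}b\,d\xi=-(wr^j)^2|_{\xi=\gamma(\sigma)}+(\mu^jb)|_{\xi=0}+O\Big(\int_0^\ell\rho\,d\xi\Big),
\]
so that $\int_\gamma|\mu^j-\mu^l|^2|r^j|^2d\sigma\le C$ for all $j$. Since $|\mu^j-\mu^k|\le|\mu^j-\mu^l|+|\mu^k-\mu^l|$, we have $N\le C|r|\sum_j|\mu^j-\mu^l||r^j|$. The Cauchy--Schwarz inequality on $\gamma$ concludes the proof.
\end{proof}

\begin{lemma}\label{le:sup}
Let $\cI'\subset\cI$ and $0<\delta<\min_i\uT_i$. For $i\in\cI'$, let $r_i\in C^1([0,\ell_i]\times[t_0,t_0+\delta];\R^{12})$ and $f_i=\partial_tr_i+\mathbf D_i\partial_xr_i$. Let $r^{\rm in},r^{\rm out}$ collect the arriving and departing components at all ends of these beams. Assume that $|r^{\rm out}(t)|\le\kappa(|r^{\rm in}(t)|+\rho)$ with constants $\kappa,\rho$. Then
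\[
\sup|r|\le C\Big(\sup|r(\cdot,t_0)|+\rho+\sup_\gamma\int_\gamma|f|\,dt\Big),
\]
where $\gamma$ ranges over the arcs of characteristics and $C$ depends only on $\kappa$ and the graph.
\end{lemma}

\begin{proof}
Since $\delta<\uT_i$, a characteristic which arrives at a node during $[t_0,t_0+\delta]$ comes from the line $t=t_0$. Integration along it bounds $r^{\rm in}$, and the assumption then bounds $r^{\rm out}$. Every characteristic comes from the line $t=t_0$ or from a node, so a second integration bounds $r$.
\end{proof}

\subsection{The forward problem}

\begin{proposition}\label{pr:forward}
For all compatible $y^0$ and $q_n\in C^1(\R;\R^6)$, $n\in\cN$, problem \eqref{eq:IGEB}--\eqref{eq:ini} has a unique $C^1$ solution, defined for all $t\in\R$. For each $b>0$, there is $C_b$, independent of the data, such that
\begin{equation}\label{eq:L2}
\sup_{|t|\le b}\|y(\cdot,t)\|_{L^2}+\sum_{n}\sum_{i\in\cI^n}\|y_i(\bx_i^n,\cdot)\|_{L^2(-b,b)}\le C_b\big(\|y^0\|_{L^2}+\|q\|_{L^2(-b,b)}\big).
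\end{equation}
\end{proposition}

\begin{proof}
System \eqref{eq:IGEB} is invariant under $(v,z,t)\mapsto(-v,z,-t)$. Solutions for $t\ge0$ and for $t\le0$ with the same initial data join in a $C^1$ manner, by the equation. It thus suffices to consider the maximal solution for $t\ge0$.

Let $\mathcal E(t)=\sum_i\int_0^{\ell_i}e_i\,dx$ and $\mathcal T(t)=\sum_i(e_i(0,t)+e_i(\ell_i,t))$. By \eqref{eq:energy} and \eqref{eq:nodal},
\[
\mathcal E'=\sum_nu_n\cdot\sum_{i\in\cI^n}\tau_i^n(\overline R_iz_i)(\bx_i^n,\cdot)\le C|q|\,\mathcal T^{1/2}.
\]
Multiplying \eqref{eq:mom} by $2x/\ell_i-1$ and integrating by parts, we find
\[
\int_0^t\mathcal T\le C\Big(\mathcal E(0)+\mathcal E(t)+\int_0^t\mathcal E\Big).
\]
Young's inequality and Gronwall's lemma give the bound \eqref{eq:L2} on the interval of existence.

Suppose that this interval is bounded. By \eqref{eq:null} and \eqref{eq:L2}, Lemma \ref{le:null} applies to each beam, with a constant that is uniform up to the maximal time. Together with \eqref{eq:outin} and Lemma \ref{le:sup}, it gives
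\[
\sup_{[t_0,t_0+\delta]}|r|\le C\Big(\sup|r(\cdot,t_0)|+\sup|q|+\delta^{1/2}\sup_{[t_0,t_0+\delta]}|r|\Big),
\]
where $C$ does not depend on $t_0$ or $\delta$. For small $\delta$ the last term is absorbed. Finitely many steps show that $r$ is bounded, which contradicts maximality.
\end{proof}

\begin{lemma}\label{le:speed}
Let $\theta\colon\cN\to\R$ satisfy $|\theta(n)-\theta(m)|\le\uT_i$ whenever the edge $i$ joins $n$ and $m$. Let $y,\tilde y$ be solutions with the same initial data and with $q_n(t)=\tilde q_n(t)$ for $0\le t\le\theta(n)$, $n\in\cN$. Then $y_i(\bx_i^n,t)=\tilde y_i(\bx_i^n,t)$ for $0\le t\le\theta(n)$ and $i\in\cI^n$.
\end{lemma}

\begin{proof}
Extend $\theta$ to each edge as a $C^1$ function with $|\theta'|\max_k|\lambda^k|\le1$. Let $v,z,e$ now refer to the difference $y-\tilde y$. On bounded time intervals, $\partial_te\le\partial_x(v\cdot z)+Ce$. Also $|v\cdot z|\le\max_k|\lambda^k|\,e$, so that $e+\theta'v\cdot z\ge0$.

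Put $J(t)=\sum_i\int(\theta-t)_+^2e\,dx$. After an integration by parts, the nodal terms in $J'$ vanish by \eqref{eq:nodal} and the assumption on the data. Therefore
\[
J'\le-2\sum_i\int(\theta-t)_+(e+\theta'v\cdot z)\,dx+CJ\le CJ .
\]
Since $J(0)=0$, we get $J=0$, and the claim follows by continuity.
\end{proof}

\subsection{The sidewise problem}

\begin{proposition}\label{pr:side}
Let $\bx\in\{0,\ell_i\}$ and $w\in C^1(\R;\R^{12})$. Then \eqref{eq:IGEB} has a unique solution $y_i\in C^1([0,\ell_i]\times\R;\R^{12})$ with $y_i(\bx,\cdot)=w$. If two data agree on $[a,b]$, then their solutions agree on $[0,\ell_i]\times[a+T_i,b-T_i]$. Moreover,
\begin{equation}\label{eq:sideL2}
\sup_x\|y_i(x,\cdot)\|_{L^2(-b,b)}\le C\|w\|_{L^2(-b-T_i-1,\,b+T_i+1)},
\end{equation}
where $C$ depends only on the beam.
\end{proposition}

\begin{proof}
Take $\bx=0$; the other case is the same. With $\mu^k=1/\lambda^k$, the system reads $\partial_xr^k+\mu^k\partial_tr^k=\mu^kf^k$. Let $\Lambda(x)=\int_0^x\max_k|\mu^k|$, so that $\Lambda(\ell_i)=T_i$. The region $a+\Lambda(x)\le t\le b-\Lambda(x)$ contains all characteristics issued from its points towards $x=0$. By Gronwall's lemma along them, two solutions whose data agree on $[a,b]$ agree in this region. This proves uniqueness and the statement on dependence.

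Assume first that $w$ has compact support. By comparison with the zero solution, the maximal solution is supported in a fixed bounded interval of times. Integrating \eqref{eq:mom} over $t\in\R$ and using Gronwall's lemma, we get
\[
\|y(x,\cdot)\|_{L^2(\R)}\le C\|w\|_{L^2(\R)}.
\]
Since $|\lambda^j-\lambda^l|\le C|\mu^j-\mu^l|$, Lemma \ref{le:null} applies with $(\xi,\sigma)=(t,x)$ on a rectangle containing the support. Integration along the characteristics gives
\[
\sup_{x_0\le x\le x_0+\delta}|r|\le C\sup|r(x_0,\cdot)|+C\delta^{1/2}\sup_{x_0\le x\le x_0+\delta}|r|.
\]
As before, $r$ stays bounded, so the solution exists up to $x=\ell_i$.

For general $w$, use cutoff functions with values in $[0,1]$, equal to $1$ on $[-b-T_i,b+T_i]$ and supported within distance $1$ of this interval. The resulting solutions are consistent on $[-b,b]$ as $b$ grows. They define the solution and give \eqref{eq:sideL2}.
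\end{proof}

\section{Controllability of nodal profiles for the IGEB network}\label{sec:control}

We begin with the combinatorial meaning of dominance.

\begin{lemma}\label{le:cycle}
If $\cS$ is dominant, then every directed cycle of $H$ has negative weight.
\end{lemma}

\begin{proof}
Let $Z$ be a directed cycle without repeated vertices. If $Z$ has no arc of type (A1), then it has one of type (A3), and its weight is negative. Otherwise, let $Z^+\neq\emptyset$ be the set of edges of $\cS$ corresponding to its arcs of type (A1). No arc of $H$ enters a charged node, so $Z$ avoids these nodes.

Orient the edges of $\cS$ in $G^*$ from the ends towards the tips. Delete the edges of $Z^+$. For each arc $n^v\to m^f$ of type (A3) in $Z$, add the corresponding edge, oriented from $n$ to $m$. We check the degrees in the resulting directed graph.

Let $n\in\cV$. The only arc of $H$ entering $n^v$ corresponds to the edge of $\cS$ leaving $n$. The only arc leaving $n^f$ corresponds to the edge of $\cS$ entering $n$, and there is none if $n$ is an end. Thus $n$ loses its outgoing edge exactly when $Z$ visits $n^v$, and its incoming edge exactly when $Z$ visits $n^f$. If $Z$ uses the arc $n^v\to n^f$, then both edges are lost and nothing is added at $n$. If not, each lost edge is replaced by one with the same direction at $n$. Finally, a node outside $\cV$ which lies on $Z$ receives one incoming and one outgoing edge.

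The pair (in-degree, out-degree) is therefore $(0,1)$ at the ends, $(1,0)$ at the tips, and $(0,0)$ or $(1,1)$ elsewhere. Following the edges from the $K$ ends, we obtain a system of control paths $\cS'$ with the same ends. It avoids $Z^+$, so $\cS'\ne\cS$, and each edge of $\cS'\setminus\cS$ corresponds to an arc of $Z$. The weight of $Z$ is thus at most $\sum_{\cS\setminus\cS'}T_i-\sum_{\cS'\setminus\cS}\uT_i$, which is negative by \eqref{eq:dom}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The proof has six steps. Fix $T'$ with $\oT(\cS)<T'<T^*$. Let $\mathcal D$ be the quantity in parentheses in \eqref{eq:cost}. If $\mathcal D=0$, zero controls work, so we assume $\mathcal D>0$. When $T=\infty$, all statements on $L^2$ norms are to be ignored.

\step{Step 1: the free solution and the extended profile.}
Extend the given $q_n$ to $C^1$ functions on $\R$. Choose provisional controls $q_n\in C^1(\R)$, $n\in\cC$, which complete the compatibility conditions. Only values and first derivatives at finitely many points are imposed on the new pieces, so their $L^2$ norms can be made arbitrarily small. We may thus assume that $\|q\|_{L^2(\R)}\le C\mathcal D$. Let $y^\circ$ be the solution given by Proposition \ref{pr:forward}, and let $u_n^\circ$ be its nodal velocities.

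Next, choose a profile $w$ on $\R$ with
\begin{equation}\label{eq:w}
w=\tr y^\circ\ \text{ on }(-\infty,T'],\qquad w=\overline y\ \text{ on }[T^*,T].
\end{equation}
This is possible because, by \eqref{eq:outin}, the profiles are the functions $\mathsf Gq+\varphi$, where $\mathsf G$ is a fixed matrix and $\varphi$ is any $C^1$ function with values in $Y$. We take $\varphi$ small in $L^2$ on the remaining intervals. By \eqref{eq:L2}, we then have $\|w\|_{L^2(-b,b)}\le C_b\mathcal D$ for all $b$.

\step{Step 2: time shifts.}
Add $\eta>0$ to the weight of each arc of type (A1). By Lemma \ref{le:cycle}, all cycles remain negative if $\eta$ is small. Let $\pi$ assign to each vertex of $H$ the largest new weight of a directed walk reaching it from a charged node. Since $G$ is connected and all edges at charged nodes belong to $\cS$, every vertex is reached. Thus $\pi$ is finite, and $\pi=0$ on $\cP$. For small $\eta$ we have $\pi\le T'$. By the definition of $\pi$,
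\begin{equation}\label{eq:pi}
\begin{aligned}
\pi(m^v)&\ge\pi(n^f)+T_i+\eta&&\text{if $i\in\cS$ leads from $n$ to $m$,}\\
\pi(n^f)&\ge\pi(n^v)&&\text{for all $n$,}\\
\pi(n^f)&\ge\pi(m^v)-\uT_i&&\text{if $i\notin\cS$ joins $n$ and $m$.}
\end{aligned}
\end{equation}

\step{Step 3: one pass through the network.}
Let $u=(u_n)_{n\in\cV}$ be $C^1$ functions on $\R$ with $u_n=u_n^\circ$ for $t\le0$. We associate with $(u,w)$ a solution $y[u,w]$ of \eqref{eq:IGEB} on each beam.

First consider the network formed by the edges $i\notin\cS$. Split each $n\in\cV$ into simple nodes, one for each such edge at $n$, and impose the velocity $u_n$ there. At the other nodes, keep \eqref{eq:nodal} with the data of Step 1. These data are compatible with $y^0$, because $u$ and $u^\circ$ agree to first order at $t=0$. Proposition \ref{pr:forward} defines $y_i$ for $i\notin\cS$, and $y_i=y_i^\circ$ for $t\le0$.

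Then follow each path from its tip to its end, using Proposition \ref{pr:side}. On the first beam, the data are given by $w$. Suppose that the beam $i$ leading to a node $n$ has been treated, and that the path continues with the beam $j$. Then $n\notin\cN^D$, and we take the data $(v_j,z_j)(\bx_j^n,\cdot)$ defined by
\begin{equation}\label{eq:pass}
(\overline R_jv_j)(\bx_j^n,\cdot)=(\overline R_iv_i)(\bx_i^n,\cdot),\qquad
\sum_{k\in\cI^n}\tau_k^n(\overline R_kz_k)(\bx_k^n,\cdot)=q_n .
\end{equation}
The paths are disjoint, so the terms with $k\neq j$ are already known.

Finally, for $n\in\cV$, let $\Gamma(u)_n=(\overline R_iv_i)(\bx_i^n,\cdot)$, where $i\in\cS$ is the beam leading to $n$. Note that $y[u^\circ,\tr y^\circ]=y^\circ$, by uniqueness.

\step{Step 4: each pass gains the time $\eta$.}
Let $(u,w)$ and $(\tilde u,\tilde w)$ be two pairs as in Step 3, with solutions $y$ and $\tilde y$. Suppose that, for some $a\in\R$,
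\[
u_n=\tilde u_n\ \text{ for }t\le a-\pi(n^v),\ n\in\cV,\qquad w=\tilde w\ \text{ for }t\le a .
\]
We claim that
\begin{align}
y_i(\bx_i^n,t)&=\tilde y_i(\bx_i^n,t)&&\text{for } t\le a-\pi(n^f),&&\text{if } i\in\cI^n\setminus\cS,\label{eq:c1}\\
y_i(\cdot,t)&=\tilde y_i(\cdot,t)&&\text{for } t\le a+\eta-\pi(m^v),&&\text{if $i\in\cS$ leads to $m$.}\label{eq:c2}
\end{align}

For an edge $i\notin\cS$ joining $n$ and $m$, put $\pi(n,i)=\max\{\pi(n^v),\pi(m^v)-\uT_i\}$. Then $|\pi(n,i)-\pi(m,i)|\le\uT_i$, and \eqref{eq:pi} gives
\[
\pi(n^v)\le\pi(n,i)\le\pi(n^f).
\]
In particular, $\pi(n,i)$ does not depend on $i$ when $n\notin\cV$. So $\theta=a-\pi(n,i)$ is a function on the nodes of the split network, and the two sets of data agree for $t\le\theta$. Lemma \ref{le:speed} yields \eqref{eq:c1} for $t\ge0$. For $t\le0$, both solutions equal $y^\circ$.

We prove \eqref{eq:c2} by induction along each path. Let $i$ lead from $n$ to $m$, and suppose that the sidewise data at $n$ agree for $t\le a-\pi(n^f)$. This holds on the first beam, where $\pi(n^f)=0$. By Proposition \ref{pr:side}, the solutions agree for $t\le a-\pi(n^f)-T_i$, and \eqref{eq:pi} gives \eqref{eq:c2}. Since $\pi(m^f)\ge\pi(m^v)$, it follows from \eqref{eq:pass}, \eqref{eq:c1} and \eqref{eq:c2} that the data for the next beam agree for $t\le a-\pi(m^f)$. This proves the claim.

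\step{Step 5: the fixed point.}
Let $\mathcal X$ be the set of all $u\in C^1(\R;\R^6)^{\cV}$ with $u_n=u_n^\circ$ for $t\le T'-\pi(n^v)$. Since $\pi\le T'$, Step 3 applies to every $u\in\mathcal X$. Compare $(u,w)$ with $(u^\circ,\tr y^\circ)$, taking $a=T'$. By \eqref{eq:w} and \eqref{eq:c2}, we find that $\Gamma(u)\in\mathcal X$ and that $y[u,w]=y^\circ$ for $t\le0$ on all beams. In particular, $y[u,w]$ satisfies \eqref{eq:ini}.

Set $u^{(0)}=u^\circ$ and $u^{(k+1)}=\Gamma(u^{(k)})$. By \eqref{eq:c2} and induction,
\[
u_n^{(k+1)}=u_n^{(k)}\qquad\text{for }t\le T'+k\eta-\pi(n^v).
\]
The sequence is therefore eventually constant on every half-line $(-\infty,b]$. Its limit $u$ belongs to $\mathcal X$, and $\Gamma(u)=u$ by \eqref{eq:c2} again.

Let $y=y[u,w]$. As $\Gamma(u)=u$, the velocities are continuous at every node of $\cV$. The Kirchhoff condition holds at the interior nodes of the paths by \eqref{eq:pass}. At the charged nodes, \eqref{eq:nodal} holds because $\tr y=w$ is a profile. At the nodes outside the paths, it holds by construction. At the ends of the paths, we redefine $q_n$ by \eqref{eq:nodal}. This gives $C^1$ controls whose unique solution is $y$, and $\tr y=\overline y$ on $[T^*,T]$.

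\step{Step 6: the cost.}
We have $\|u^{(0)}\|_{L^2(-b,b)}\le C_b\mathcal D$ for all $b$. By \eqref{eq:L2}, \eqref{eq:sideL2} and induction on $k$, all nodal traces of $y[u^{(k)},w]$ are bounded in $L^2(-b,b)$ by $C_{k,b}\mathcal D$. These constants do not depend on the data. Fix $k$ with $k\eta\ge T$. By Step 4 with $a=T'+k\eta$, the nodal traces of $y$ and of $y[u^{(k)},w]$ agree for $t\le T$. This proves \eqref{eq:cost}.
\end{proof}

\begin{remark}\label{re:w}
Two comments on this proof will be useful.
\begin{enumerate}[label=\textup{\arabic*.},leftmargin=*]
\item Steps 2 to 5 produce \emph{every} profile $w$ on $\R$ that equals $\tr y^\circ$ for $t\le T'$.
\item The extensions in Step 1 may instead be made by fixed bounded linear operators on $C^1$. On $[0,T]$, the controls result from finitely many forward and sidewise problems, each of which maps small $C^1$ data to small $C^1$ solutions by the semi-global theory used in \cite{LRW}. So small data give controls and states that are small in $C^1$, as in \cite[Theorem 2.5]{LRW}.
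\end{enumerate}
\end{remark}

\section{Necessity of the control paths}\label{sec:nec}

Without control paths, the $6K$ free components of the profile are determined by at most $6(K-1)$ scalar signals. We show that, at high frequencies, these signals carry too little information.

\begin{proof}[Proof of Theorem \ref{th:nec}]
Since $T>KT^*$, we can fix $\alpha\in(0,1)$ such that, with $\beta=(1+\alpha)/(1-\alpha)$,
\begin{equation}\label{eq:alpha}
K(T-T^*-3\alpha)/\beta>(K-1)\beta(T+2\alpha).
\end{equation}
For $M\in\mathbb N$, let $\mathcal Y_M$ be the set of solutions on $[0,T]$ with $y^0=0$, with $q_n=0$ for $n\notin\cC$, and with $\|y\|_{C^1}\le M$. It suffices to show that $\tr\mathcal Y_M$ is nowhere dense in $C^1([T^*,T];Y)$. Below, $\nu$ is a large parameter. Constants may depend on $M$, $T$, $\alpha$ and the network, but not on $\nu$ or on the solutions.

\step{Step 1: a separating set.}
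By Menger's theorem \cite[Section 3.3]{Diestel}, there is a set $X$ of at most $K-1$ nodes of $G^*$ which meets every path from a tip to $\cC$. Let $U$ be the set of nodes that can be joined to a tip by a path avoiding $X$. Then $U\cap\cC=\emptyset$, and each tip lies in $U\cup X$. Let $\cI'$ be the set of edges incident with $U$. Both end nodes of such an edge lie in $U\cup X$.

Define a signal $Wy(t)$, with at most $6(K-1)$ components, as follows. It contains the six arriving Riemann invariants at each tip in $X$, and the velocity $u_n$ at each other node of $X$. Suppose that $y$ satisfies the continuity conditions everywhere, and \eqref{eq:nodal} with $q_n=0$ for $n\notin\cC$. If $r^{\rm in},r^{\rm out}$ refer to the beams in $\cI'$, then
\begin{equation}\label{eq:cut}
|r^{\rm out}|+|\tr y|\le C\big(|r^{\rm in}|+|Wy|\big).
\end{equation}
Indeed, at a node of $U$ which is not a tip, we use \eqref{eq:outin}. At a node of $X$ which is not a tip, we use the Dirichlet case of \eqref{eq:outin} for each incident beam, with the velocity $u_n$ as datum. At a charged node $n$, every component of $r_n^{\rm in}$ appears in $r^{\rm in}$ or in $Wy$, and \eqref{eq:outin} determines the whole trace.

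\step{Step 2: a filter.}
Let $\psi$ be the real, even Schwartz function whose Fourier transform $\int\psi(t)e^{-\mathrm i\omega t}dt$ is the convolution of $\mathbf 1_{[-\pi,\pi]}$ with a smooth even function of integral $1$ supported in $(-\alpha\pi,\alpha\pi)$. Then $\int\psi=1$, $\psi(0)=1$, and $\psi(j)=0$ for all integers $j\ne0$. The spectrum of $\psi$ lies in $[-(1+\alpha)\pi,(1+\alpha)\pi]$. If a Schwartz function $g$ has its spectrum in $[-(1-\alpha)\pi\omega,(1-\alpha)\pi\omega]$, then
\begin{equation}\label{eq:sample}
g=\omega\psi(\omega\,\cdot)*g,\qquad g(t)=\sum_{j\in\mathbb Z}g(j/\omega)\,\psi(\omega t-j),
\end{equation}
the second identity by Poisson summation. Let $P$ be the convolution in time with $\psi_\nu=\nu\psi(\nu\,\cdot)$. We shall use that
\begin{equation}\label{eq:kernel}
\int|\sigma|^j|\psi_\nu(\sigma)|\,d\sigma\le C\nu^{-j}\quad(j=0,1,2),\qquad\int_{|\sigma|\ge\alpha}|\psi_\nu(\sigma)|\,d\sigma\le C\nu^{-2}.
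\end{equation}

\step{Step 3: stability of the filtered solutions.}
Each $y\in\mathcal Y_M$ has $\partial_ty(\cdot,0)=0$ by \eqref{eq:IGEB}, so its extension by zero to $t<0$ is of class $C^1$. Let $\chi(t)$ be a smooth cutoff, equal to $1$ for $t\le T-\alpha$ and to $0$ for $t\ge T$. We claim that, for $y,\tilde y\in\mathcal Y_M$,
\begin{equation}\label{eq:stab}
\sup_{[0,T-2\alpha]}\big|P\tr(\chi y-\chi\tilde y)\big|\le C\Big(\sup_\R\big|PW(\chi y-\chi\tilde y)\big|+\nu^{-2}\Big).
\end{equation}

Let $d_i=L_i\chi(y_i-\tilde y_i)$. Since the nonlinearity is quadratic, on each beam
\[
\partial_td+\mathbf D\partial_xd=\mathsf a\,d+\mathsf e\qquad\text{for } t\in\R .
\]
Here $\mathsf a$ is the derivative of $f(x,\cdot)$ at $L\chi(y+\tilde y)/2$, which is bounded and Lipschitz in $t$. The term $\mathsf e$ is bounded and supported in $T-\alpha\le t\le T$.

Put $\phi=Pd$. As $d$ is Lipschitz in $t$, we have $|d(t-\sigma)|\le|\phi(t)|+C(\nu^{-1}+|\sigma|)$ at each $x$. Hence, by \eqref{eq:kernel},
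\[
|P(\mathsf a d)(t)-\mathsf a(t)\phi(t)|\le C\int|\psi_\nu(\sigma)||\sigma||d(t-\sigma)|\,d\sigma\le C\big(|\phi(t)|+\nu^{-2}\big).
\]
Also $|P\mathsf e|\le C\nu^{-2}$ for $t\le T-2\alpha$, and $|\phi(\cdot,-1)|\le C\nu^{-2}$. In particular,
\[
|\partial_t\phi+\mathbf D\partial_x\phi|\le C(|\phi|+\nu^{-2})\qquad\text{for }-1\le t\le T-2\alpha .
\]
The homogeneous nodal conditions are preserved by $\chi$ and $P$, so \eqref{eq:cut} holds for $P(\chi y-\chi\tilde y)$. We apply Lemma \ref{le:sup} on $\cI'$ over finitely many short time steps, absorbing the term $C\delta\sup|\phi|$ each time. This bounds $\phi$ on $\cI'$ by the right-hand side of \eqref{eq:stab}. A last use of \eqref{eq:cut} proves the claim.

\step{Step 4: counting the signals.}
For $y\in\mathcal Y_M$, let $g=PW(\chi y)$ and $\omega=\beta\nu$. Then \eqref{eq:sample} applies to $g$. Moreover, $|g'|\le C$, and $|g|\le C\nu^{-2}$ outside $(-\alpha,T+\alpha)$. Call \emph{code} of $y$ the list of the componentwise integer parts of $\nu^2g(j/\omega)$, for $j/\omega\in[-\alpha,T+\alpha]$. The first entry and the differences of consecutive entries are $O(\nu)$. The number of codes is therefore at most
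\begin{equation}\label{eq:upper}
(C\nu)^{6(K-1)(\beta\nu(T+2\alpha)+1)} .
\end{equation}
If $y$ and $\tilde y$ have the same code, then all samples of $g-\tilde g$ are $O(\nu^{-2})$. By \eqref{eq:sample} and \eqref{eq:stab}, in this case
\begin{equation}\label{eq:same}
\big|P\tr(\chi y-\chi\tilde y)\big|\le C\nu^{-2}\qquad\text{on }[0,T-2\alpha].
\end{equation}

\step{Step 5: counting the profiles.}
Suppose that $\tr\mathcal Y_M$ is dense in a ball of $C^1([T^*,T];Y)$ with center $\varphi_0$. Identify $Y$ isometrically with $\R^{6K}$. Consider the functions
\[
\varphi_c(t)=\sum_jc_j\,\psi(\nu t/\beta-j),
\]
where $j$ ranges over the integers with $t_j:=\beta j/\nu\in[T^*+\alpha,T-2\alpha]$. The coefficients satisfy $c_j\in\kappa\nu^{-2}\mathbb Z^{6K}$ and $|c_j|\le\varepsilon/\nu$, for constants $\kappa,\varepsilon>0$. We have $\|\varphi_c\|_{C^1(\R)}\le C\varepsilon$. Fix $\varepsilon\le1$ so small that all $\varphi_0+\varphi_c$ lie in the ball. Note that $\varphi_c(t_j)=c_j$, and that $P\varphi_c=\varphi_c$ by \eqref{eq:sample}.

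For each $c$, choose $y^c\in\mathcal Y_M$ with $|\tr y^c-\varphi_0-\varphi_c|\le\nu^{-2}$ on $[T^*,T]$. The function
\[
\tr(\chi y^c-\chi y^{c'})-(\varphi_c-\varphi_{c'})
\]
is bounded by $C$ on $\R$ and by $2\nu^{-2}$ on $[T^*,T-\alpha]$. By \eqref{eq:kernel}, its image under $P$ is $O(\nu^{-2})$ at every $t_j$. If $y^c$ and $y^{c'}$ have the same code, \eqref{eq:same} thus gives $|c_j-c_j'|\le C_1\nu^{-2}$ for all $j$, with $C_1$ independent of $\kappa$.

Take $\kappa>C_1$. Then different $c$ have different codes. For large $\nu$, the number of choices of $c$ is at least
\[
(\nu/C)^{6K(\nu(T-T^*-3\alpha)/\beta-1)} .
\]
Compare this with \eqref{eq:upper}, take logarithms, divide by $\nu\log\nu$ and let $\nu\to\infty$. The result contradicts \eqref{eq:alpha}.
\end{proof}

\section{Consequences for the IGEB and GEB networks}\label{sec:cor}

\begin{proof}[Proof of Corollary \ref{co:A}]
The only system of control paths is $\cS=\{1,2,4,5\}$, so it is dominant. The maximal directed paths of $H$ from the node $1$ follow the edges $(1,4)$, $(2,5)$, $(1,3,5)$ or $(2,3,4)$, and shorter paths do not have larger weight. Thus $\oT(\cS)=\oT_A$, and Theorem \ref{th:main} applies.

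The time of \cite{LRW} is the largest of the four sums $T_a+T_b$ with $a\in\{1,2\}$ and $b\in\{4,5\}$. Since $\uT_3>0$, it equals $\oT_A$ exactly when this maximum is attained by $T_1+T_4$ or by $T_2+T_5$. This means that $(T_1-T_2)(T_4-T_5)\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:iff}]
Clearly (ii) implies (iii), and (iii) implies (i) by Theorem \ref{th:nec} and Baire's theorem. Assume (i). By Theorem \ref{th:main}, it suffices to find a dominant system.

In case (a), the graph $G^*$ is a forest. If two systems have the same ends, then every node of $G^*$ has even degree in their symmetric difference, which is therefore empty. So every system is dominant. In case (b), the system with the smallest sum of the $T_i$ satisfies \eqref{eq:dom}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:GEB}]
Take $T'$ and $y^\circ$ as in the proof of Theorem \ref{th:main}. For $n\in\cP$, solve \eqref{eq:pose} with the velocity $u_n^\circ$, starting from the initial position and orientation of the node. Since $\R^3\times\mathrm{SO}(3)$ is connected, there is a $C^2$ curve, defined on $\R$, which equals this solution for $t\le T'$ and equals $(\overline{\mathbf p}_n,\overline{\mathbf O}_n)$ on $[T^*,T]$. Through \eqref{eq:pose}, it defines a velocity $u_n$ of class $C^1$.

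Likewise, join the forces of $y^\circ$ at $n$ to the $\overline z_i^{\,n}$, keeping the Kirchhoff condition. Together with the $u_n$, they form a profile $w$ which equals $\tr y^\circ$ for $t\le T'$. By Remark \ref{re:w}, suitable controls produce $w$. In the corresponding GEB solution, the node $n$ follows the chosen curve, by uniqueness for \eqref{eq:pose}.
\end{proof}

\section{Concluding remarks and outlook}\label{sec:concl}

\noindent\textbf{The controllability time.}
Consider an A-shaped network with $\uT_i=T_i$ for all $i$, which holds for instance if $\mathbf M_i=\mathbf C_i^{-1}$. Let $T_1=T_5=a>1$, $T_2=T_4=1$ and $T_3\ge a-1$. Then $\oT_A=a+1$, whereas \cite{LRW} requires $T^*>2a$. Apply Lemma \ref{le:speed} with the values $\theta=a+1,\,1,\,a,\,0,\,0$ at the nodes $1,\dots,5$. It shows that, from rest and without loads, the node $1$ stays at rest until the time $a+1$ for all controls. So $\oT_A$ is optimal for these networks. We do not claim that $\oT(\cS)$ is optimal in general.

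\medskip
\noindent\textbf{Networks without dominant paths.}
The existence of control paths is not sufficient on every network. Join a charged node to two nodes $n_1,n_2$, and join each of these to the same two controlled nodes. Take six identical beams, oriented away from the charged node; the model ignores contact, so they may overlap. Start from rest, without loads at the uncontrolled nodes.

For any controls, the problem is invariant under the exchange of $n_1$ and $n_2$. By uniqueness, the two beams at the charged node have the same state, and the Kirchhoff condition forces their internal forces and moments to vanish there. So the network is not even locally controllable. It has exactly two systems of control paths, and when $\uT_i=T_i$ the two sides of \eqref{eq:dom} are equal. The strict inequality in \eqref{eq:dom} therefore cannot be relaxed to a weak one.

When the beams have several speeds, dominance can fail on an open set of parameters. Whether global controllability holds for generic parameters in that set remains open.

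\end{document}
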